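\documentclass[authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}

\begin{document}
\begin{frontmatter}

\title{Converse Theorems for Reduced-Bias Extreme Value Index Estimation: The Second-Order Condition Is Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reduced-bias (RB) estimators of a positive extreme value index (EVI) learn their correction from differences between power means of the log-excesses. This is justified by assuming a second-order condition on the tail. We prove that the assumption is necessary. For any heavy-tailed model, and along any single regular sequence of levels $k$, the usual estimator of the second-order parameter converges in probability to $\rho<0$ if and only if the second-order condition holds with parameter $\rho$ and $\sqrt k\,|A(n/k)|\to\infty$. This is a second-order counterpart of Mason's theorem on the Hill estimator. For power means of arbitrary positive orders, we give a necessary and sufficient condition for the same equivalence. We then ask whether the difference between two power means, of orders $p$ and $\lambda p$, controls the bias when no second-order condition is assumed. It does below a critical order $p_*(\lambda)\ge6$. Above that order there are models in which the two means coincide at all high thresholds although both are biased. The critical order is infinite if and only if $\lambda$ is an integer.
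\end{abstract}

\end{frontmatter}

\section{Introduction and theoretical framework}

Extrapolation beyond the range of a sample, whether of river flows or of insurance losses, depends on the extreme value index (EVI); see \citet{dehaan2006}. For heavy tails the reference estimator is that of \citet{hill1975}, and the scope of its consistency is known exactly. \citet{mason1982} proved that it converges to a positive constant along all intermediate sequences if and only if the tail is regularly varying with the corresponding negative index.

Much of the later work concerns its bias. The corrected Hill estimator of \citet{caeiro2005}, and the linear and nonlinear reduced-bias (RB) classes compared by \citet{henriques2026}, have a common ingredient. Power means of the log-excesses estimate the same EVI with different biases, and the estimator of \citet{fraga2003} reads a second-order parameter from their differences. Such differences also drive the bootstrap choice of the threshold (\citet{danielsson2001}). This theory assumes a second-order condition and deduces the behaviour of the differences. A data analyst argues in the opposite direction, from the observed differences to the unobserved bias.

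Little is known about that direction. The converse theorems of \citet{balkema1974}, \citet{ghosh2011} and \citet{lo2012} concern first-order behaviour. At second order, the closest results are those of \citet{geluk1997}, on the asymptotic normality of the Hill estimator, and \citet{segers2002}, on its bias. Their hypotheses concern the distance to the true EVI, which is not observed. The Mercerian theorems of \citet{drasin1976} and \citet{bingham1999} deduce regular variation from the convergence of a ratio, but they treat linear transforms of a non-negative function. Here the statistics are random and nonlinear, and the departure from the Pareto law may change sign. To our knowledge, no converse has been proved for an estimator of the second-order parameter.

This paper has two aims. The first is to show that the sufficient conditions for consistency given by \citet{fraga2003} are also necessary, even along one sequence of levels (Theorem~\ref{th:main} and Corollary~\ref{cor:rho}). It follows that the usual working assumptions on the estimated second-order parameters can hold only in the Hall--Welsh class (Corollary~\ref{cor:HW}). The second is to decide when the agreement of two estimators implies that their bias is small (Theorem~\ref{th:pair}). The answer depends on whether the ratio of their orders is an integer.

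\subsection{Background and tail conditions}

Let $X_1,\dots,X_n$ be independent positive random variables with distribution function $F$ and order statistics $X_{1:n}\le\dots\le X_{n:n}$. Atoms and gaps in the support are allowed. Put
\[
U(x)=F^{\leftarrow}(1-1/x),\qquad V(t)=\log U(e^t).
\]
Throughout, $F$ is heavy-tailed. That is, it satisfies the first-order condition (FOC)
\[
V(t+y)-V(t)\to\xi y,\qquad t\to\infty,\quad y\in\mathbb R,
\]
with EVI $\xi>0$. Then $0\le V(t+y)-V(t)\le C(1+y)$ for large $t$ and all $y\ge0$. The letter $C$ denotes positive constants that may change from line to line.

For $\rho<0$, the second-order condition SOC($\rho$) requires a function $A\to0$ of constant sign such that
\[
\frac{V(t+y)-V(t)-\xi y}{A(e^t)}\to\frac{e^{\rho y}-1}{\rho},\qquad y\in\mathbb R .
\]
Let $\R_\rho$ be the class of measurable functions $f$, eventually of one strict sign, with $f(t+y)/f(t)\to e^{\rho y}$ for all $y$. This convergence is locally uniform, and Potter's bound gives $|f(t+y)|\le2e^{\rho y/2}|f(t)|$ for large $t$ and $y\ge0$. By \citet[Theorems 2.3.3 and B.2.2]{dehaan2006}, SOC($\rho$) is equivalent to
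\begin{equation}\label{eq:SOC}
V(t)=\xi t+\log C+\{1+o(1)\}\,a(t)/\rho,\qquad a(t)=A(e^t),\quad a\in\R_\rho .
\end{equation}
The second-order class of \citet{hall1985} is the case $A(x)=\xi\beta x^\rho$, $\beta\ne0$:
\begin{equation}\label{eq:HW}
U(x)=Cx^\xi\{1+\xi\beta x^\rho/\rho+o(x^\rho)\}.
\end{equation}

A sequence $k=k_n$ is intermediate if $k\to\infty$ and $k/n\to0$. We call it \emph{regular} if, in addition, $k_{n+1}-k_n=O(\sqrt{k_n})$. Examples are $\lfloor n^\alpha\rfloor$, $0<\alpha<1$, and $\lfloor n/\log n\rfloor$.

Sections~\ref{sec:classes} and~\ref{sec:rb} define the estimators. Section~\ref{sec:asymp} contains the results and their proofs, Section~\ref{sec:examples} gives explicit examples, and Section~\ref{sec:concl} concludes.

\section{Generalized mean classes of EVI-estimators}\label{sec:classes}

For $p>0$, the power mean estimator (\citet{gomes2001,segers2001}) is
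\[
\hat\xi_p(k)=\left\{\frac1{k\,\Gamma(p+1)}\sum_{i=1}^k\Big(\log\frac{X_{n-i+1:n}}{X_{n-k:n}}\Big)^p\right\}^{1/p}.
\]
The Hill estimator is $\hat\xi_1$. With $E$ standard exponential, the population version is
\[
\xi_p(t)=\left\{\frac{\E\{V(t+E)-V(t)\}^p}{\Gamma(p+1)}\right\}^{1/p},
\]
where $t$ plays the role of $\log(n/k)$. By dominated convergence $\xi_p(t)\to\xi$, and we call $\xi_p(t)-\xi$ the bias. The Lehmer estimator of order $q>1$ (\citet{penalva2020}) has population version $\xi_q^{\rm L}=\xi_q^q/\xi_{q-1}^{q-1}$.

Under SOC($\rho$) the bias of $\xi_p$ is asymptotic to $b_p(\rho)a(t)$ (see Lemma~\ref{lem:SOC}), where
\[
b_p(z)=\frac{(1-z)^{-p}-1}{pz}=1+\frac{p+1}2z+O(z^2).
\]
For $\rho<0$, $b_p(\rho)=-\rho^{-1}\log(1-\rho)\int_0^1(1-\rho)^{-pu}du$ is positive and strictly decreasing in $p$. The converse problems depend on the values of $b_p$ at \emph{complex} $z$ with $\Re z<1$. We always take the principal branch.

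\section{Bias reduction and second-order estimation}\label{sec:rb}

Fix $0<p_1<p_2<p_3$ and $\tau\in\mathbb R$. The statistics of \citet{fraga2003} are
\[
T_n(k;\tau)=\frac{\hat\xi_{p_1}^\tau(k)-\hat\xi_{p_2}^\tau(k)}{\hat\xi_{p_2}^\tau(k)-\hat\xi_{p_3}^\tau(k)},
\]
with logarithms in place of powers when $\tau=0$. They estimate
\begin{equation}\label{eq:c}
c=c(\rho)=\frac{b_{p_1}(\rho)-b_{p_2}(\rho)}{b_{p_2}(\rho)-b_{p_3}(\rho)}>0 .
\end{equation}
Convergence of a ratio is understood to include that it is defined with probability tending to one. For the usual orders $(1,2,3)$ we have $c=3(1-\rho)/(3-\rho)$, and the estimator of $\rho$ is
\begin{equation}\label{eq:rhohat}
\hat\rho=-\left|\frac{3\{T_n(k;\tau)-1\}}{T_n(k;\tau)-3}\right| .
\end{equation}
Let $Z_i=i\log(X_{n-i+1:n}/X_{n-i:n})$. The estimator of $\beta$ of \citet{gomes2002} is
\begin{equation}\label{eq:betahat}
\hat\beta=\Big(\frac kn\Big)^{\hat\rho}\,\frac{d_k(\hat\rho)S_k(0)-S_k(\hat\rho)}{d_k(\hat\rho)S_k(\hat\rho)-S_k(2\hat\rho)},
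\end{equation}
where $d_k(\alpha)=k^{-1}\sum_{i\le k}(i/k)^{-\alpha}$ and $S_k(\alpha)=k^{-1}\sum_{i\le k}(i/k)^{-\alpha}Z_i$.

The RB power mean estimators of \citet{henriques2026} have the form
\begin{equation}\label{eq:RB}
\hat\xi_p(k)\,\psi\big(b_p(\hat\rho)\hat\beta(n/k)^{\hat\rho}\big),\qquad \psi(x)=1-x+o(x)\quad(x\to0),
\end{equation}
with $\psi(x)$ equal to $1-x$, $e^{-x}$ or $2-e^x$. There $\hat\rho$ and $\hat\beta$ are computed at a higher level $k_1$, and are assumed to satisfy
\begin{equation}\label{eq:working}
(\hat\rho-\rho)\log n=o_p(1),\qquad\hat\beta-\beta=o_p(1).
\end{equation}

\section{Asymptotic results}\label{sec:asymp}

\subsection{Representations under the first-order condition}

We may write $\log X_i=V(E_i)$ with independent standard exponential $E_i$. Put $\theta_n=E_{n-k:n}$. For intermediate $k$ it is classical that $\sqrt k\{\theta_n-\log(n/k)\}$ is asymptotically standard normal.

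\begin{lemma}\label{lem:sample}
For finitely many distinct positive orders $p_j$, the conditional law of
\[
\big(\sqrt k\,\{\log\hat\xi_{p_j}(k)-\log\xi_{p_j}(t)\}\big)_j\quad\text{given }\theta_n=t
\]
tends to a centred normal law with non-singular covariance as $k,t\to\infty$. In particular, $\hat\xi_p(k)=\xi_p(\theta_n)+O_p(k^{-1/2})$ for intermediate $k$.
\end{lemma}

\begin{proof}
Given $\theta_n=t$, the log-excesses are the ordered values of $k$ independent copies of $V(t+E)-V(t)$. This variable is at most $C(1+E)$ and tends to $\xi E$. Apply Lyapunov's theorem and the delta method. The covariance is non-singular because $1$ and the $E^{p_j}$ are linearly independent.
\end{proof}

By the mean value theorem, it follows that $T_n(k;\tau)=T_n(k;0)\{1+o_p(1)\}$.

Introduce the semigroup of averaging operators
\[
K^pf(t)=\frac1{\Gamma(p)}\int_0^\infty f(t+y)\,y^{p-1}e^{-y}\,dy,\qquad K=K^1 .
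\]
The operator $K^p$ multiplies $e^{zt}$ by $(1-z)^{-p}$. Since $(Kf)'=Kf-f$ almost everywhere,
\begin{equation}\label{eq:inv}
f(t+y)-f(t)=\int_0^yg(t+s)\,ds-\{g(t+y)-g(t)\},\qquad g=(K-1)f .
\end{equation}
We have $\xi_1=(K-1)V$. Define
\[
w=(K-1)\xi_1=(K-1)^2V .
\]
Then $w\to0$, and letting $y\to\infty$ in \eqref{eq:inv} gives
\begin{equation}\label{eq:bias}
\xi-\xi_1(t)=w(t)+\int_t^\infty w(s)\,ds .
\end{equation}
For $\eta>0$, put $f^*(t)=\sup_{y\ge0}e^{-\eta y}|f(t+y)|$. Note that $f^*(t+y)\le e^{\eta y}f^*(t)$. Hence $f=o(w^*)$ implies $f^*=o(w^*)$. In each argument below, $\eta$ is fixed and small enough for the finitely many statistics involved.

\begin{lemma}\label{lem:lin}
If $\eta\max(p,1)<1$, then, as $t\to\infty$,
\[
\xi_p=p^{-1}(K^p-1)V+o(w^*).
\]
Moreover, $|\xi_p-\xi_1|\le Cw^*$ eventually, with $C$ depending only on $p$ and $\eta$.
\end{lemma}

\begin{proof}
Write $m=\xi_1(t)$ and $V(t+y)-V(t)=my+\delta(y)$. Applying \eqref{eq:inv} to $\xi_1$ and then to $V$ gives $|\delta(y)|\le Cw^*(t)e^{\eta y}$. There is nothing to prove when $w^*(t)=0$. Otherwise consider
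\[
\frac{(my+\delta(y))^p-(my)^p-p(my)^{p-1}\delta(y)}{w^*(t)} .
\]
It tends to zero for each $y>0$, and its modulus is at most $C(y^{p-1}e^{\eta y}+e^{p\eta y})$. For $p\le1$ this bound follows from $|x^p-1|\le|x-1|$, $x\ge0$. Integrating against $e^{-y}$, we get $\xi_p^p(t)=m^p+m^{p-1}K^p\delta(0)+o(w^*(t))$. Hence
\[
\xi_p(t)=m+p^{-1}K^p\delta(0)+o(w^*(t)).
\]
Both claims follow, because $pm+K^p\delta(0)=(K^p-1)V(t)$.
\end{proof}

\begin{lemma}\label{lem:SOC}
SOC($\rho$) holds if and only if $w\in\R_\rho$. In that case $w^*=O(|a|)$, and $\xi_p-\xi\sim b_p(\rho)a$ for every $p>0$.
\end{lemma}

\begin{proof}
Under \eqref{eq:SOC}, Potter's bound and dominated convergence give $w\sim\rho a/(1-\rho)^2$ and $p^{-1}(K^p-1)V-\xi\sim b_p(\rho)a$. Lemma~\ref{lem:lin} then gives the bias.

Conversely, let $w\in\R_\rho$. By \eqref{eq:bias}, $g:=\xi_1-\xi\sim(1/\rho-1)w$, so $g\in\R_\rho$. Apply \eqref{eq:inv} to $f(t)=V(t)-\xi t$ and let $y\to\infty$. This shows that $f(\infty)$ is finite and $f-f(\infty)\sim(1/\rho-1)g$, which is \eqref{eq:SOC}.
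\end{proof}

A \emph{contrast} is a finite family of orders $p_j>0$ with real coefficients $c_j$ such that $\sum c_j=0$. We associate with it
\[
L=\sum_jc_j\,p_j^{-1}(K^{p_j}-1),\qquad\chi(z)=\sum_jc_jb_{p_j}(z).
\]
Thus $\chi(0)=0$, and $L$ multiplies $e^{zt}$ by $z\chi(z)$. By Lemma~\ref{lem:lin}, $LV=O(w^*)$ and
\begin{equation}\label{eq:contrast}
\sum_jc_j\xi_{p_j}=LV+o(w^*),\qquad\xi\sum_jc_j\log\xi_{p_j}=LV+o(w^*).
\end{equation}

Let $\mathcal A$ be the convolution algebra of complex measures $\nu$ on $[0,\infty)$ that consist of an atom at $0$ and an absolutely continuous part, with $\int e^{\eta y}|\nu|(dy)<\infty$. Write
\[
\hat\nu(z)=\int e^{zy}\nu(dy),\qquad\nu\star f(t)=\int f(t+y)\,\nu(dy).
\]
Then $(\nu\star f)^*\le Cf^*$. The Paley--Wiener theorem states that $\nu$ is invertible in $\mathcal A$ if $\nu(\{0\})\ne0$ and $\hat\nu$ has no zero in $\Re z\le\eta$ (\citet[Chapter 2, Theorem 4.1]{gripenberg1990}, applied to $e^{\eta y}\nu(dy)$).

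\begin{lemma}\label{lem:reduce}
Fix a contrast, and let $\eta$ be small enough.

\textbf{(i)} $LV=\kappa\star w$, where $\kappa\in\mathcal A$ and $\hat\kappa(z)=(1-z)^2\chi(z)/z$.

\textbf{(ii)} Suppose that $\sum c_j/p_j\ne0$. Then $\chi(z)/z$ has finitely many zeros in $\Re z\le0$. Let $P$ be the monic polynomial with these zeros, counted with multiplicity, and let $N\ge0$ be its degree. There is an invertible $\nu\in\mathcal A$, independent of $F$, such that
\[
P(\partial)K^Nw=\nu\star LV .
\]
Here $\partial^jK^Nw$ means $(K-1)^jK^{N-j}w$, which is the $j$th derivative of $K^Nw$ (almost everywhere if $j=N$).
\end{lemma}

\begin{proof}
Suppose that $\mu\in\mathcal A$, $\hat\mu(z_0)=0$ and $\Re z_0<\eta$. By Fubini's theorem, $\hat\mu(z)/(z-z_0)$ is the transform of the density $y\mapsto\int_{(y,\infty)}e^{z_0(s-y)}\mu(ds)$, which belongs to $\mathcal A$. Hence $\hat\mu(z)(1-z)/(z-z_0)$ is also the transform of an element of $\mathcal A$, with atom $-\mu(\{0\})$.

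The operator $L$ is given by an element of $\mathcal A$ with transform $z\chi(z)$ and atom $-\sum c_j/p_j$. The transform of $K-1$ is $z/(1-z)$. Removing the double zero at the origin proves (i). The operators may be composed because $V$ grows at most linearly.

In (ii), $z\chi(z)$ has a non-zero limit at infinity, so it has finitely many zeros in $\Re z\le1/2$. Choose $\eta$ so that none lies in $0<\Re z\le\eta$. Removing the zeros of $P$ from $\hat\kappa$ leaves an element of $\mathcal A$ with transform $\hat\kappa(z)(1-z)^N/P(z)$. It is invertible by the Paley--Wiener theorem, and we take $\nu$ to be its inverse.
\end{proof}

The last lemma will let us pass from most thresholds to all thresholds.

\begin{lemma}\label{lem:incr}
Let $0<p_1<p_2<p_3$ and $t<t'$. Put $h=t'-t$ and $d=\{V(t')-V(t)\}/\xi$. Then
\[
\log\xi_{p_j}(t')-\log\xi_{p_j}(t)=(h-g_j)/p_j,
\]
where each $g_j$ is a non-negative additive function of the interval $[t,t']$. As $t\to\infty$, uniformly in $t'>t$,
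\[
d\le\{1+o(1)\}g_1,\qquad g_j=d+o(g_1)\quad(j=2,3).
\]
If $p_1\ge1$, then $g_j=\{1+o(1)\}d$ for $j=1,2,3$.
\end{lemma}

\begin{proof}
Let $Y=\log X_1$, and let $Y_v$ have the law of $Y-v$ given $Y>v$. We have $\Gamma(p+1)\xi_p^p(t)=e^t\,\E(Y-V(t))_+^p$. By Fubini's theorem, $v\mapsto-\log\E(Y-v)_+^p$ is locally absolutely continuous with derivative $\pi_p(v)=p\,\E Y_v^{p-1}/\E Y_v^p$. So the identity holds with $g_j=\int_{V(t)}^{V(t')}\pi_{p_j}(v)\,dv$.

Under the FOC, $Y_v\to\xi E$ in law, together with all positive moments. Hence $\pi_p\to1/\xi$ for $p\ge1$, and $\liminf\pi_p\ge1/\xi$ for all $p>0$ by Fatou's lemma. For $j=2,3$ and $\epsilon>0$,
\[
\E[Y_v^{p_j-1};Y_v\le\epsilon]\le\epsilon^{p_j-p_1}\E Y_v^{p_1-1},
\]
while $\E[Y_v^{p_j-1};Y_v>\epsilon]$ converges to its value for $\xi E$. Letting $v\to\infty$ and then $\epsilon\to0$ gives $\pi_{p_j}=1/\xi+o(\pi_{p_1})$. Integration finishes the proof.
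\end{proof}

\subsection{Necessary and sufficient conditions for second-order estimation}

Fix $\rho<0$ and $0<p_1<p_2<p_3$. With $c$ as in \eqref{eq:c}, consider the contrast
\[
\chi=b_{p_1}-(1+c)b_{p_2}+c\,b_{p_3}.
\]
It satisfies $\chi(\rho)=0$. The relevant condition is of Wiener type:
\begin{equation}\label{eq:W}
\chi(\rho+i\omega)\ne0\quad\text{for all real }\omega\ne0 .\tag{W}
\end{equation}

\begin{theorem}\label{th:main}
Let $\tau\in\mathbb R$.

\textbf{(i)} Assume \eqref{eq:W}. For every heavy-tailed $F$ and every regular sequence $k$,
\[
T_n(k;\tau)\overset{p}{\longrightarrow}c(\rho)
\quad\Longleftrightarrow\quad
\text{SOC($\rho$) holds and }\sqrt k\,|A(n/k)|\to\infty .
\]

\textbf{(ii)} If \eqref{eq:W} fails, there is a heavy-tailed $F$, with any prescribed EVI, that does not satisfy the SOC, although $T_n(k;\tau)\overset{p}{\to}c(\rho)$ for every intermediate $k$ with $\sqrt k(n/k)^\rho\to\infty$.
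\end{theorem}

\begin{proof}
We may take $\tau=0$. Put
\[
\Delta=\log\xi_{p_2}-\log\xi_{p_3},\qquad R=\log\xi_{p_1}-\log\xi_{p_2}-c\Delta,
\]
and let $\hat\Delta$ and $\hat R$ be the sample versions. Then $T_n-c=\hat R/\hat\Delta$. Sufficiency in (i) is the result of \citet{fraga2003}, and it follows at once from Lemmas~\ref{lem:sample} and~\ref{lem:SOC}.

For necessity, we first record the real zeros of $\chi$. In the variable $s=\log(1-z)$,
\begin{equation}\label{eq:sum}
z\chi(z)=-c_0+\frac{e^{-p_1s}}{p_1}-\frac{(1+c)e^{-p_2s}}{p_2}+\frac{ce^{-p_3s}}{p_3},
\end{equation}
where $c_0=1/p_1-(1+c)/p_2+c/p_3<1/p_1$. This sum vanishes twice at $z=0$ and once at $z=\rho$. By Descartes' rule for exponential sums, its four coefficients alternate in sign and it has no further real zeros. Thus $0<c_0<1/p_1$, and the only real zero of $\chi(z)/z$ is a simple one at $\rho$.

Now assume that $T_n\to c$ in probability.

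\medskip\noindent\emph{Step 1: $R=o(|\Delta|)$, and $\Delta$ is eventually of one strict sign.}
Let $h_n=k_n^{-1/2}$. Conditioning on $\theta_n$ and using Lemma~\ref{lem:sample}, we get $\mathbb P(|\hat R|\le\epsilon h_n)\le C\epsilon+o(1)$ for every $\epsilon>0$. So $h_n=O_p(|\hat R|)$, whereas $\hat R=o_p(|\hat\Delta|)$. The sampling errors of $\hat R$ and $\hat\Delta$ are $O_p(h_n)$. Hence there are $\epsilon_n\to0$ such that
\begin{equation}\label{eq:good}
\mathbb P(\theta_n\in G_n)\to1,\qquad G_n=\{s:|R(s)|+h_n\le\epsilon_n|\Delta(s)|\}.
\end{equation}

Given a large $t$, let $n$ be the first index with $\log(n/k_n)\ge t$. Regularity gives $\log(n/k_n)-t=O(h_n)$. Therefore $\theta_n$ falls in each of $(t-h_n,t)$ and $(t,t+h_n)$ with probability bounded away from zero. By \eqref{eq:good}, these intervals contain points $t_-$ and $t_+$ of $G_n$.

Apply Lemma~\ref{lem:incr} to $[t_-,t_+]$, whose length is $h\le2h_n$. It gives
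\[
R(t_+)-R(t_-)=c_0h-\frac{g_1}{p_1}+\Big(\frac1{p_1}-c_0\Big)d+o(g_1)\le c_0h-\{c_0+o(1)\}g_1 .
\]
With $m=\max|\Delta(t_\pm)|>0$, it follows that
\[
h+g_1\le C\{h_n+|R(t_-)|+|R(t_+)|\}=o(m).
\]
By the same lemma, the oscillations of $R$ and $\Delta$ on $[t_-,t_+]$ are $O(h+g_1)=o(m)$. So $R(t)=o(|\Delta(t)|)$, and $\Delta$ has one strict sign in a neighbourhood of $t$. A locally constant sign on a half-line is constant.

\medskip\noindent\emph{Step 2: reduction to a differential equation.}
Since $\Delta=O(w^*)$, Step 1 and \eqref{eq:contrast} give $LV=o(w^*)$. Use Lemma~\ref{lem:reduce}(ii), where $N\ge1$ because $P(\rho)=0$. Put $u=K^Nw$ and $r=P(\partial)u$. Then $r^*=o(w^*)$. The vector $x=(u,\partial u,\dots,\partial^{N-1}u)$ is locally absolutely continuous, and
\[
x'=Bx+(0,\dots,0,r),
\]
where $B$ is the companion matrix of $P$. Moreover, $w=(1-\partial)^Nu$ equals a linear form in $x$ plus $(-1)^Nr$.

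The eigenvalues of $B$ have non-positive real parts, so $\|e^{By}\|\le Ce^{\eta y/2}$ for $y\ge0$. Variation of constants gives $x^*\le C(|x|+r^*)$. Thus $w^*\le C|x|+o(w^*)$, and therefore
\begin{equation}\label{eq:ode}
w^*=O(|x|),\qquad x'=Bx+o(|x|).
\end{equation}
Also $x\ne0$ eventually, because $0\ne\Delta=O(w^*)$.

We next use the classical argument of Perron (\citet{coppel1965}; see \citet{pituk2006} for functional differential equations). At any gap between the real parts of the eigenvalues, split $x=x_-+x_+$ into spectral components. In suitable Euclidean norms,
\[
|x_+|'\ge\alpha_+|x_+|-o(|x|),\qquad|x_-|'\le\alpha_-|x_-|+o(|x|),
\]
with $\alpha_+>\alpha_-$. Hence $\vartheta=|x_+|/(|x_+|+|x_-|)$ satisfies
\[
\vartheta'\ge(\alpha_+-\alpha_-)\vartheta(1-\vartheta)-o(1),
\]
and so tends to $0$ or to $1$. Doing this at every gap, we find a real number $\mu$ such that $x=\Pi x+o(|x|)$, where $\Pi$ is the spectral projection for the eigenvalues of real part $\mu$.

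\medskip\noindent\emph{Step 3: $\mu=\rho$.}
By \eqref{eq:contrast} and Lemma~\ref{lem:reduce}(i), $\xi\Delta=\kappa\star w+o(w^*)$, where
\[
\hat\kappa(z)=(1-z)^2\{b_{p_2}(z)-b_{p_3}(z)\}/z .
\]
We claim that $\hat\kappa$ does not vanish at any zero $z$ of $P$. Otherwise $b_{p_1}(z)$, $b_{p_2}(z)$ and $b_{p_3}(z)$ would have a common value $b$. The function
\[
p\mapsto|1-z|^{-2p}-|1+pzb|^2
\]
would then vanish at $0,p_1,p_2,p_3$. But $z\ne0$ and $\Re z\le0$, so $|1-z|>1$ and the third derivative of this function has no zero. This contradicts Rolle's theorem.

Choose $t_j\to\infty$ along which $x(t_j)/|x(t_j)|$ converges. By \eqref{eq:ode} and variation of constants, $w(t_j+y)/|x(t_j)|$ is bounded by $Ce^{\eta y}$ and converges to $(1-\partial)^Nu_\infty(y)$. Here $u_\infty$ is a non-zero solution of $P(\partial)u_\infty=0$ whose exponents all have real part $\mu$. Dominated convergence gives
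\[
\xi\Delta(t_j+y)/|x(t_j)|\to f(y):=\kappa\star(1-\partial)^Nu_\infty(y),\qquad y\ge0 .
\]
Since $(1-z)^N\hat\kappa(z)\ne0$ at the zeros of $P$, the function $f$ is a non-zero exponential polynomial with the same exponents. By Step 1 it does not change sign.

Suppose that none of these exponents is real. For some integer $l\ge0$, the function $f(y)y^{-l}e^{-\mu y}$ then differs by $o(1)$ from a non-zero trigonometric polynomial of mean zero. Such a polynomial has a positive upper limit and a negative lower limit, which is a contradiction. So one exponent is real, and $\mu=\rho$.

By \eqref{eq:W} and the simplicity of $\rho$, the range of $\Pi$ is spanned by $(1,\rho,\dots,\rho^{N-1})$. Consequently $u$ is eventually non-zero, $u'=\{\rho+o(1)\}u$, and $w\sim(1-\rho)^Nu$. Thus $w\in\R_\rho$, and SOC($\rho$) holds by Lemma~\ref{lem:SOC}. Finally $\Delta=O(|a|)$, so \eqref{eq:good} gives $h_n=o(|A(n/k)|)$. This proves (i).

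\medskip\noindent\emph{Proof of (ii).}
Let $\chi(\rho+i\omega)=0$ with $\omega\ne0$. For large $t$ take
\[
V(t)=\xi t+e^{\rho t}(1+\epsilon\cos\omega t),
\]
which is eventually increasing. Then $e^{-\rho t}w(t)$ is periodic and non-constant, so the SOC fails by Lemma~\ref{lem:SOC}. On the other hand, $LV=0$ and $w^*=O(e^{\rho t})$. For small $\epsilon>0$, \eqref{eq:contrast} gives $R=o(e^{\rho t})$ and $\liminf e^{-\rho t}|\Delta(t)|>0$. Lemma~\ref{lem:sample} completes the proof.
\end{proof}

\begin{proposition}\label{prop:W}
Condition \eqref{eq:W} holds for every $\rho<0$ if the orders are $(p,2p,3p)$ with $p>0$, or if $p_3\le4$. In general it holds for almost every $(p_1,p_2,p_3,\rho)$.
\end{proposition}

\begin{proof}
In the first case \eqref{eq:sum} is a cubic in $\zeta=(1-z)^{-p}$ with roots $1$, $1$ and $(1-\rho)^{-p}$. At $z=\rho+i\omega$ with $\omega\ne0$, we have $|\zeta|<(1-\rho)^{-p}$, so $\zeta$ is not a root.

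For the second case we use \citet[Part III, Problem 206.2]{polya1972}. A sum of $m$ exponentials, whose real exponents span an interval of length $\ell$, has at most $m-1+\ell h/(2\pi)$ zeros in a closed horizontal strip of height $h$. If \eqref{eq:W} fails, then \eqref{eq:sum} has three real zeros and a conjugate pair in a strip of height $h<\pi$. Hence $p_3>4$.

Finally, fix $p_2/p_1$, $p_3/p_1$ and $W_0=p_1\log(1-\rho)$. Then $p_1z\chi(z)$ is a fixed exponential sum in $W=p_1\log(1-z)$, with countably many zeros. A zero $W=\alpha+i\phi$, $\phi\ne0$, corresponds to a point with $\Re z=\rho$ only if $p_1>2|\phi|/\pi$ and
\[
\alpha-W_0=-p_1\log\cos(\phi/p_1).
\]
The right side is strictly decreasing in $p_1$. So only countably many $p_1$ are exceptional, and Fubini's theorem applies.
\end{proof}

The absolute value in \eqref{eq:rhohat} admits a second possible limit for $T_n$. The next result excludes it.

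\begin{corollary}\label{cor:rho}
Let $F$ be heavy-tailed, $k$ regular, $\tau\in\mathbb R$ and $\rho<0$. The estimator \eqref{eq:rhohat} converges in probability to $\rho$ if and only if SOC($\rho$) holds and $\sqrt k\,|A(n/k)|\to\infty$.
\end{corollary}

\begin{proof}
Only necessity needs proof. Convergence of $\hat\rho$ means that $T_n$ approaches a two-point subset of $\mathbb R\cup\{\infty\}$, so we may again take $\tau=0$. Put
\[
Q_0=\log(\xi_1\xi_3^3/\xi_2^4),\qquad Q_1=3\log(\xi_1\xi_3/\xi_2^2),
\]
so that $\hat\rho=-|\hat Q_1/\hat Q_0|$. Apply the first part of Step 1 to the two statistics $\hat Q_1\pm\rho\hat Q_0$. This gives \eqref{eq:good} with
\[
G_n=\{s:\min\nolimits_\pm|Q_1(s)\pm\rho Q_0(s)|+h_n\le\epsilon_n|Q_0(s)|\}.
\]
As before, every large $t$ lies in an interval $J_t=(t_-,t_+)$ of length at most $2h_n$ with endpoints in $G_n$.

By Lemma~\ref{lem:incr}, the increments of $Q_1$ and $Q_0$ are $h-\{1+o(1)\}d$ and $o(d)$. On $J_t$ this gives $d=O(\max|Q_0(t_\pm)|)$, so the relative oscillation of $Q_0$ tends to zero. Thus $Q_0$ is eventually of one strict sign. Moreover, on the closure of $J_t$ the function $\varrho=Q_1/|Q_0|$ is non-increasing up to an error $o(1)$, and at each endpoint it equals $\pm\rho+o(1)$.

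If $\varrho>0$ eventually, these facts give $\varrho\to|\rho|$. Otherwise take a large $s$ with $\varrho(s)\le0$, and cover $[s,s']$ by finitely many intervals $J_t$. Starting at $s$, move repeatedly to the right endpoint of an interval that contains the current point. At each endpoint so reached, $\varrho=\rho+o(1)$. The same then holds between consecutive endpoints, so $\varrho(s')\to\rho$ as $s'\to\infty$. In both cases $Q_1/Q_0$ tends to $\rho$ or to $-\rho$.

Suppose that the limit is $-\rho$. The contrast $Q_1+\rho Q_0$ is then $o(w^*)$, and for it $z\chi(z)=z^2(z+\rho)/(1-z)^3$. Lemma~\ref{lem:reduce}(ii) applies with $N=0$ and gives $w^*=o(w^*)$. So $w$, and hence $Q_0$, vanishes eventually, which is impossible.

The limit is therefore $\rho$. Since $2\Delta=Q_1/3-Q_0$, this is the conclusion of Step 1. Steps 2 and 3 and Proposition~\ref{prop:W} give SOC($\rho$). Then $Q_0=O(|a|)$ gives $\sqrt k\,|A(n/k)|\to\infty$.
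\end{proof}

\begin{corollary}\label{cor:HW}
Let $F$ be heavy-tailed, and compute \eqref{eq:rhohat} and \eqref{eq:betahat} along a regular sequence $k$. If \eqref{eq:working} holds for some $\rho<0$ and $\beta\ne0$, then $F$ satisfies \eqref{eq:HW} with these parameters.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:rho}, $V(t)=\xi t+\log C+f(t)$ with $f\sim a/\rho$, and $k^{-1/2}=o(|A_n|)$, where $A_n=A(n/k)$. By R\'enyi's representation, the linear part of $V$ contributes to the $Z_i$ independent exponential variables of mean $\xi$. The contribution of $f$ to $\sum_{i\le j}Z_i$ is $\sum_{i\le j}f(E_{n-i+1:n})-jf(E_{n-j:n})$.

Uniformly in $0\le i\le k$, we have $\rho f(E_{n-i:n})/A_n=(i/k)^{-\rho}+o_p(1)$. This follows from local uniform convergence for $i\ge\epsilon k$ and from Potter's bound for $i<\epsilon k$. With Kolmogorov's inequality we obtain, uniformly in $j\le k$,
\[
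\frac1k\sum_{i\le j}(Z_i-\xi)=\frac{A_n}{1-\rho}\Big(\frac jk\Big)^{1-\rho}+o_p(|A_n|).
\]
Summation by parts gives $S_k(\alpha)=\xi d_k(\alpha)+A_n\{(1-\alpha-\rho)^{-1}+o_p(1)\}$, uniformly for $\alpha$ in compact subsets of $(-\infty,0]$. Substitution in \eqref{eq:betahat} yields $\hat\beta(n/k)^{\hat\rho}=\{1+o_p(1)\}A_n/\xi$. By \eqref{eq:working}, $A_n\sim\xi\beta(n/k)^\rho$. Consecutive values of $n/k_n$ have ratio tending to one, and $|A|$ is regularly varying. Hence $A(x)\sim\xi\beta x^\rho$.
\end{proof}

\subsection{Comparison of two generalized means}

Let $q=\lambda p$ with $\lambda>1$, and put $D=\xi_p-\xi_q$. By Lemma~\ref{lem:sample}, $D$ is the systematic part of the distance between the two sample paths.

\begin{proposition}\label{prop:critical}
For every $\lambda>1$ there is $p_*(\lambda)\in[6,\infty]$ with the following properties. If $p<p_*(\lambda)$, the only zero of $b_p-b_{\lambda p}$ in $\Re z\le0$ is the simple zero at the origin. If $p>p_*(\lambda)$, there is a non-real zero with $\Re z<0$. Moreover, $p_*(\lambda)=\infty$ if and only if $\lambda$ is an integer.
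\end{proposition}

\begin{proof}
Put $\gamma=\lambda-1$ and $W=p\log(1-z)=\alpha+i\phi$. For $z\ne0$, the equation $b_p(z)=b_{\lambda p}(z)$ reads $\lambda(1-e^{-W})=1-e^{-\lambda W}$, or equivalently
\begin{equation}\label{eq:char}
e^W=1+\frac{1-e^{-\gamma W}}{\gamma}.
\end{equation}
If $\Re z\le0$ and $z\ne0$, then $\alpha>0$.

Consider any root of \eqref{eq:char} with $\alpha>0$. Taking real parts gives $e^\alpha\cos\phi>1$. We cannot have $\phi=0$, since $e^\alpha-1>\alpha>(1-e^{-\gamma\alpha})/\gamma$. Nor can we have $0<|\phi|<\pi/2$. In that case $|\Im e^W|>\tan|\phi|>|\phi|$, while the imaginary part of the right side is at most $|\phi|$ in modulus. Hence $|\phi|>3\pi/2$.

This root corresponds to a point with $\Re z\le0$ exactly when $p>2|\phi|/\pi$ and
\[
\alpha\ge-p\log\cos(\phi/p).
\]
Strict inequality corresponds to $\Re z<0$. As $p$ increases, the right side decreases strictly from $\infty$ to $0$, so equality holds at a unique value $p(W)$. Define $p_*(\lambda)$ as the infimum of $p(W)$ over the roots with $\alpha>0$, with $\inf\emptyset=\infty$. The two stated properties follow. The zero at the origin is simple because $b_p'(0)=(p+1)/2$.

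Every such root satisfies $e^\alpha-1\le|e^W-1|\le|W|$. Suppose that $p(W)\le6$. From $-\log\cos x\ge x^2/2$ we get $\phi^2\le12\alpha$, and thus $\alpha>1.85$. We also get $\{(e^\alpha-1)/\alpha\}^2\le1+12/\alpha$. For $\alpha>1.85$ the left side exceeds $8$ and the right side is below $8$. Hence $p_*(\lambda)\ge6$.

If $\lambda$ is an integer, a root with $\alpha>0$ would give $1+\zeta+\dots+\zeta^{\lambda-1}=\lambda$ with $\zeta=e^{-W}$ and $|\zeta|<1$. This is impossible, so $p_*(\lambda)=\infty$.

For any $\lambda$, the map
\[
W\mapsto2\pi i+\log\{1+(1-e^{-\gamma W})/\gamma\}
\]
sends the closed right half-plane continuously into a bounded part of itself, because the argument of the logarithm is bounded and has real part at least one. By Brouwer's theorem it has a fixed point $W$, which solves \eqref{eq:char}. If $\Re W=0$, that argument has modulus one and therefore equals one. Then $W=2\pi i$ and $e^{-2\pi i\gamma}=1$. So for non-integer $\lambda$ we have $\Re W>0$ and $p_*(\lambda)<\infty$.
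\end{proof}

\begin{theorem}\label{th:pair}
Let $q=\lambda p$ with $p>0$ and $\lambda>1$, and put $\bar D(t)=\sup_{u\ge t}|D(u)|$.

\textbf{(i) Below the critical order.} Let $p<p_*(\lambda)$ and $s>0$. There is $C=C(p,q,s)$ such that, for every heavy-tailed $F$ and all sufficiently large $t$,
\begin{equation}\label{eq:post}
|\xi_s(t)-\xi|\le C\Big\{\bar D(t)+\int_t^\infty\bar D(u)\,du\Big\}.
\end{equation}
For every $\rho<0$, SOC($\rho$) holds if and only if $D\in\R_\rho$. The tail is eventually exactly Pareto if and only if $D$ vanishes eventually.

\textbf{(ii) Above the critical order.} Let $p>p_*(\lambda)$ and $\xi>0$. There are a non-real $z$ with $\Re z<0$, an $\epsilon>0$, and a heavy-tailed $F$ with EVI $\xi$, such that $D(t)=0$ for all large $t$ but, for every $s>0$,
\begin{equation}\label{eq:hidden}
\xi_s(t)-\xi=\epsilon\xi\,\Re\{zb_s(z)e^{zt}\}+o(e^{t\Re z}),\qquad b_s(z)\ne0 .
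\end{equation}
For each $\rho<\Re z$ there is also a model that satisfies \eqref{eq:hidden} and has $D\in\R_\rho$. Thus all three conclusions of (i) fail.
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:reduce}(ii) to $\chi=b_p-b_q$. By Proposition~\ref{prop:critical}, $N=0$, so $w=\nu\star LV$. By \eqref{eq:contrast}, $LV=D+o(w^*)$. Hence $w^*\le CD^*+o(w^*)$, and eventually $w^*\le2CD^*\le2C\bar D$. Now \eqref{eq:post} follows from \eqref{eq:bias} and Lemma~\ref{lem:lin}.

If $D$ vanishes eventually, then so does $\xi_1-\xi$, and $V$ is eventually linear by \eqref{eq:inv}. The converse is clear.

If $D\in\R_\rho$, then $w^*=O(D^*)=O(|D|)$, so $LV\sim D$. Dominated convergence gives $w\sim\hat\nu(\rho)D$, and $\hat\nu(\rho)\ne0$ because $\nu$ is invertible. Lemma~\ref{lem:SOC} gives SOC($\rho$). The same lemma gives the converse, since $b_p(\rho)\ne b_q(\rho)$.

(ii) It suffices to treat $\xi=1$ and then replace $X_i$ by $X_i^\xi$. Among the finitely many zeros of $\chi=b_p-b_q$ in the open left half-plane, let $z$ have the smallest real part. It is non-real, because $b_p>b_q$ on the negative axis. Fix $\rho<\Re z$.

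We look for a tail of the form
\[
\mathbb P(\log X_1>v)=e^{-v}\{1+f(v)\}.
\]
If this is continuous and strictly decreasing, then $\xi_s^s(t)=\{1+K^sf(v)\}/\{1+f(v)\}$ at $v=V(t)$. Hence $\log\xi_p-\log\xi_q$ is the value at $v$ of
\[
\Phi(f)=\frac1p\log\frac{1+K^pf}{1+f}-\frac1q\log\frac{1+K^qf}{1+f}=Lf+H(f),
\]
where $H$ collects the terms of order at least two in $f$.

We solve for $f$ by an exponential series, as in Lyapunov's first method. Consider formal power series in three variables, without constant term and with absolutely summable coefficients, to be evaluated at $(e^{zv},e^{\bar zv},e^{\rho v})$ for $v\ge0$. Require that exchanging the first two indices conjugates the coefficient, so that the sums are real. These series form a real Banach algebra in the $\ell^1$ norm. The operator $K^s$ acts diagonally on it, with norm at most one.

The exponent $\zeta$ of any monomial of degree at least two has $\Re\zeta\le2\Re z$. On that half-plane $\zeta\chi(\zeta)$ has no zero, and it has a non-zero limit at infinity. So $L$ has a bounded inverse on the series of order at least two. The map $H$ takes its values among these series, and its Lipschitz constant on a ball of radius $O(\epsilon)$ is $O(\epsilon)$.

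Put $f_1=\epsilon\,\Re e^{zv}+\epsilon'e^{\rho v}$ with $\epsilon'\in\{0,\epsilon\}$. For small $\epsilon$, the contraction principle gives a series $g$ of order at least two such that $g=-L^{-1}H(f_1+g)$. Then $f=f_1+g$ satisfies
\[
\Phi(f)=Lf_1=\epsilon'\rho\chi(\rho)e^{\rho v},\qquad f(v)=\epsilon\,\Re e^{zv}+o(e^{v\Re z}).
\]
Termwise differentiation gives $f'\to0$. Hence $e^{-v}\{1+f(v)\}$ is positive and strictly decreasing for large $v$, and it defines a heavy tail with $V(t)=t+o(1)$.

If $\epsilon'=0$, then $D=0$ eventually. If $\epsilon'=\epsilon$, then $D\in\R_\rho$. Expanding the formula for $\xi_s^s$ gives \eqref{eq:hidden}, and $b_s(z)\ne0$ because $|1-z|>1$. The bias changes sign infinitely often, so the SOC fails by Lemma~\ref{lem:SOC}.
\end{proof}

No critical order arises when a Lehmer mean is compared with the Hill estimator.

\begin{corollary}
For every $q>1$, the conclusions of Theorem~\ref{th:pair}(i) hold with $D=\xi_1-\xi_q^{\rm L}$.
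\end{corollary}

\begin{proof}
By Lemma~\ref{lem:lin}, $D=\xi_1-q\xi_q+(q-1)\xi_{q-1}+o(w^*)$. This contrast has $\sum c_j/p_j=1$ and $\chi(z)=(1-z)^{-1}-(1-z)^{-q}$. Comparing moduli shows that its only zero in $\Re z\le0$ is the simple zero at the origin. The proof of (i) applies unchanged.
\end{proof}

The next result explains what it means for two RB sample paths to overlap. For arbitrary numbers $\rho<0$ and $\beta\ne0$, the population version of \eqref{eq:RB} is $\xi_s^{\rm RB}(t)=\xi_s(t)\psi(b_s(\rho)\beta e^{\rho t})$.

\begin{corollary}
Let $F$ be heavy-tailed, $0<p<q$ and $p<p_*(q/p)$. Then $\xi_p^{\rm RB}-\xi_q^{\rm RB}=o(e^{\rho t})$ if and only if \eqref{eq:HW} holds with these values of $\rho$ and $\beta$. In that case $\xi_s^{\rm RB}-\xi=o(e^{\rho t})$ for every $s>0$.
\end{corollary}

\begin{proof}
We have $\xi_s^{\rm RB}=\xi_s-\xi\beta b_s(\rho)e^{\rho t}+o(e^{\rho t})$. So the first condition says that $D\sim\{b_p(\rho)-b_q(\rho)\}\xi\beta e^{\rho t}$. Apply Theorem~\ref{th:pair}(i) and Lemma~\ref{lem:SOC}.
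\end{proof}

\section{Explicit examples}\label{sec:examples}

\subsection{A single exceptional second-order parameter}

Take the orders $(12,18,24)$. Then \eqref{eq:sum} is a quartic in $(1-z)^{-6}$ without linear term, so the reciprocals of its roots sum to zero. Three of the roots are $1$, $1$ and $(1-\rho)^{-6}$, and they do not affect \eqref{eq:W}. The fourth gives
\[
(1-z)^6=-\{2+(1-\rho)^6\},\qquad\arg(1-z)=\pm\pi/6 .
\]
These points lie on the line $\Re z=\rho$ exactly when $\frac{27}{64}\{2+(1-\rho)^6\}=(1-\rho)^6$. So the equivalence in Theorem~\ref{th:main} holds for every $\rho<0$ except
\[
\rho=1-(54/37)^{1/6}\approx-0.065,
\]
where it fails.

\subsection{A bias that two power means do not detect}

For $\lambda=3/2$ and $\zeta=e^{-W/2}$, equation \eqref{eq:char} becomes $(\zeta-1)^2(2\zeta+1)=0$. The roots with positive real part are $W=2\log2+2\pi i(2j+1)$, $j\in\mathbb Z$. Hence $p_*(3/2)\approx14.7$ is the solution $p>4$ of $\cos^p(2\pi/p)=1/4$.

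For the orders $(16,24)$, the exponent in \eqref{eq:hidden} is
\[
z=1-2^{1/8}e^{i\pi/8}\approx-0.0075-0.4173\,i .
\]
In the model with $D=0$, every power mean of positive order has an oscillating bias whose amplitude decays only like $(n/k)^{\Re z}$. Yet, by Lemma~\ref{lem:sample}, $\sqrt k\{\hat\xi_{16}(k)-\hat\xi_{24}(k)\}$ has the same centred normal limit as under an exact Pareto law, for every intermediate sequence $k$.

The power mean orders in the numerical work of \citet{henriques2026} are at most $4$. Every pair of them is therefore covered by Theorem~\ref{th:pair}(i), and every triple by Theorem~\ref{th:main}(i).

\section{Conclusions and future work}\label{sec:concl}

Among heavy-tailed models, the second-order condition and the rate condition $\sqrt k\,|A(n/k)|\to\infty$ describe exactly when the usual estimator of $\rho$ has a negative limit. The customary assumptions on $(\hat\rho,\hat\beta)$ already imply the second-order Hall--Welsh expansion. Agreement between two power means bounds the bias when the smaller order is below $6$ or divides the larger one. For every non-integer ratio, this fails at large orders.

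These results are asymptotic and do not provide a finite-sample test of the second-order condition. We have not treated the boundary order $p=p_*(\lambda)$, the case $\rho=0$, or dependent data. Orders $p\le0$ need a different tail condition, because they degenerate at atoms of $F$, which the SOC allows.

\end{document}
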